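# Nearly Tight PAC-Bayes Bounds for Randomized Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how strongly the choice of coordinates in randomized coordinate descent (RCD) may depend on the training data before the algorithm overfits. Let $n$ be the sample size, $d$ the dimension, and $K$ the KL divergence of the sampling distribution from the uniform one. For smooth convex losses and the standard training time, we bound the generalization gap by $\sqrt{(1+K\log d)/n}$, up to powers of $\log n$. The factor $\log d$ is necessary. For $d\ge n^2$, the least divergence at which RCD can overfit has order between $\log n+n/\log d$ and $\log n+n\log n/\log d$, so it is $\Theta(\log n)$ when $d\ge e^n$. This disproves the dimension-free bound for RCD stated by Zhou, Lei and Kabán (2023). In polynomial dimension, our result extends the range of that bound from $K\approx\sqrt n$ to $K\approx n$. The key idea is that a run with some examples deleted can track the original run after only $O(K)$ single-coordinate corrections.

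## 1 Introduction

Randomized coordinate descent is a standard method for training models with many parameters [13]. Each iteration draws one coordinate and moves it against the partial derivative of the empirical risk. Adapting the sampling distribution to the data can speed up optimization [15], but it also gives the data a second route into the trained model.

PAC-Bayes analysis can measure the effect of this route on generalization. London [11] placed the prior and the posterior on the random indices used by an algorithm. Zhou, Lei and Kabán [22] sharpened this approach and applied it to the coordinate sequence of RCD. For the usual training time they state a bound of order $(1+K)/\sqrt n$ up to logarithms, where $K$ is the divergence between posterior and prior. The bound has no dependence on the dimension and becomes vacuous at $K\approx\sqrt n$.

A coordinate sampler differs from an example sampler, since every step of RCD uses all examples with equal weight. It is therefore not clear that it can cause overfitting at all. We ask: *how much divergence does a coordinate sampler need in order to make RCD overfit?*

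The answer is about $\log n+n/\log d$. On the positive side, we prove a bound of the classical square-root form in which $K$ is multiplied by a logarithm of the dimension. It holds for all posteriors simultaneously and requires no uniform stability. On the negative side, we construct smooth convex problems on which $O(\log n)$ nats of control over the coordinates write $\Omega(\log d)$ bits of the sample into the model.

Section 2 fixes the setting and Section 3 states the main results. Section 4 derives the overfitting threshold and tail bounds for uniform sampling. Sections 5 and 6 contain related work and conclusions. The main proofs are in the appendix.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$, with $n\ge4$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. For a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$, the risk and the empirical risk are
$$R(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w;z),\qquad R_S(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w;z_i).$$
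We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.

### 2.1 Coordinate descent basics

**Definition 1 (RCD).** Fix a data-independent initial point $\mathbf w_1$ and a step size $\eta>0$. Given $\theta=(i_1,\dots,i_T)\in[d]^T$, let
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla_{i_t}R_S(\mathbf w_t)\mathbf e_{i_t}.$$
The output is $A(S;\theta)=\mathbf w_{T+1}$, and the generalization gap is $G(S;\theta)=R(A(S;\theta))-R_S(A(S;\theta))$.

**Assumption 1.** Each $\ell(\cdot;z)$ is convex, $L$-Lipschitz and $\alpha$-smooth on $\mathbb R^d$. We have $\eta\le1/\alpha$, $T\ge d$, and $\ell(A(S;\theta);z)\in[0,M]$ for all $S,\theta,z$.

As in Theorem 1 of [22], boundedness concerns the outputs only. A convex function bounded on all of $\mathbb R^d$ would be constant. We put
$$\tau=\frac{\eta T}{d},\qquad \beta=\frac{L^2\tau}{n}.$$
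The standard training time is $T\asymp d\sqrt n$ with a constant step size [20, 22]. It gives $\beta\asymp1/\sqrt n$ for constant $L$.

### 2.2 PAC-Bayes basics

The prior $\mathbb P$ is uniform on $[d]^T$. A posterior $\mathbb Q$ is any distribution on $[d]^T$, and may depend on $S$. We use the variational inequality: for any two distributions, any bounded $X$ and any $\lambda>0$,
$$\mathbb E_{\mathbb Q}X\le\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^{\lambda X}}{\lambda}.\tag{2.1}$$
The posterior $\mathbb P(\cdot\mid\Omega)$ has divergence $\log(1/\mathbb P(\Omega))$.

## 3 Main Results

Our first result is an upper bound for every dimension. It is proved in Appendix A.2.

**Theorem 1 (Generalization of RCD).** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every posterior $\mathbb Q$ satisfies*
$$\big|\mathbb E_{\theta\sim\mathbb Q}G(S;\theta)\big|\lesssim\Big(\beta\log\big(e+\tfrac nB\big)+\frac M{\sqrt n}\Big)\sqrt B,\qquad B=D_{\rm KL}(\mathbb Q\|\mathbb P)\log(nT)+\log\frac e\delta .$$

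The dimension enters through $\log(nT)$, which is of order $\log(nd)$ at the standard training time. Without any dependence on the dimension, a second-moment argument gives the following much weaker bound (Appendix A.3).

**Proposition 2 (Dimension-free bound).** *Let Assumption 1 hold with $\beta\le M/\sqrt n$. With probability at least $1-n^{-1/8}$ over $S$, every $\mathbb Q$ satisfies*
$$\mathbb E_{\theta\sim\mathbb Q}|G(S;\theta)|\lesssim M\,\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+1}{\log n}.$$

The next theorem shows that neither bound can be improved by much. A *normalized problem* is a choice of $(\mathcal Z,\mathcal D,\ell,\mathbf w_1)$ satisfying Assumption 1 with $\alpha=L=M=1$. The proof is in Appendix B.

**Theorem 3 (Overfitting by coordinate sampling).** *For each $\eta\in(0,1]$ there are $c_0,C_0>0$ such that the following holds for all large $n$. Let $d\ge n^2$, $T\ge C_0d\log n$ and $K\ge C_0\log n$, and put*
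$$\varepsilon=\min\Big\{1,\frac{K\log d}{n\log n}\Big\}.$$

*(a) There is a normalized problem for which, with probability at least $c_0$ over $S$, some set $\Omega_S\subseteq[d]^T$ satisfies $\mathbb P(\Omega_S)\ge e^{-K}$ and*
$$G(S;\theta)\ge c_0\varepsilon\quad\text{for all }\theta\in\Omega_S.\tag{3.1}$$
*The excess risk $R(A(S;\theta))-\inf R$ obeys the same bound. If $K\log d\ge C_0n\log n$, these conclusions hold for every $S$.*

*(b) If $K\ge C_0T/d$, there is a normalized problem for which the first sentence of (a) holds with $c_0\sqrt\varepsilon$ in (3.1).*

*In both cases $\|\nabla\ell\|_1\le C_0\sqrt K$ everywhere.*

**Remark 1.** The posterior $\mathbb P(\cdot\mid\Omega_S)$ has divergence at most $K$. Hence, for $T\le d\sqrt n$ and constant $\delta$, Theorem 1 is tight up to powers of $\log n$ throughout the range of part (b), however large $d$ is. In part (a), the set $\Omega_S$ constrains only the first $O(d\log n)$ draws. No choice of later coordinates removes the overfitting.

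### 3.1 Comparison

Corollary 10 of [22] states that, if $\|\nabla\ell\|_1\le L_1$, then with probability at least $1-\delta$ all posteriors satisfy
$$\mathbb E_{\mathbb Q}G\lesssim\Big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta\Big)\max\Big\{\frac{LL_1\eta T}{nd}\log n,\frac M{\sqrt n}\Big\}.\tag{3.2}$$
We compare the bounds for normalized problems with constant $\eta$ and $T\asymp d\sqrt n$.

In high dimension, (3.2) is false. Take $d\ge e^n$ and $K=C_0\log n$ in Theorem 3(a). The right side of (3.2) is then $O(\log^{5/2}n/\sqrt n)$, while the left side is at least $c_0$ for every sample.

The error lies in Eq. (B.6) of [22], taken from [19], which treats a coordinate update as nonexpansive. For the convex $1$-smooth function $(w_1-2w_2)^2/10$, updating the first coordinate fixes the origin and sends $(0,1)$ to $(2\eta/5,1)$. Theorem 3 shows that no other proof can restore (3.2). The results of [22] for stochastic gradient descent do not use this step.

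In polynomial dimension, Theorem 1 is stronger than (3.2) up to logarithms. It replaces $K/\sqrt n$ by $\sqrt{K/n}$, and it does not involve $L_1$, which can be as large as $L\sqrt d$. Even if RCD were $\beta$-uniformly stable for every $\theta$, the optimal general stability bound would contain the term $\beta\log(1/\delta)$ [4, 14]. That term leads to a linear dependence on $K$.

### 3.2 Proof sketch and main difficulties

**Upper bound.** We delete $m$ random examples and rerun RCD with the same coordinates. Under $\mathbb P$ the two runs stay within $O(\beta\sqrt m/L)$ in root mean square. Under $\mathbb Q$ they may separate, because the sampler can favor expansive updates.

The sampler's advantage is governed by the largest *single coordinate* of the difference between the runs. If no coordinate exceeds $h$, then $K$ nats add only $O(Kh^2)$ to the expected squared distance. We therefore correct the second run whenever a coordinate of the difference exceeds $h$. For a suitable $h$, a potential argument gives the same distance as under $\mathbb P$, with only $O(K)$ corrections on average.

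Each correction takes $O(\log(nT))$ bits to record. So the corrected run carries little information about the deleted examples, which can serve as a test set. Telescoping over dyadic values of $m$ gives Theorem 1.

**Lower bound.** The sample first selects $k$ of the $d$ coordinates and puts a signal of size about $1/n$ on them. Their positions carry about $k\log d$ bits. The sampler then amplifies the signal to constant size by ordering $O(k\log n)$ updates. It pays for this ordering but not for the positions, because the other signal coordinates have zero partial derivative and can be drawn freely. The main difficulty is to realize all stages with one smooth convex loss that is bounded on the outputs. We use auxiliary coordinates as clocks that switch between stages.

## 4 Applications

### 4.1 The overfitting threshold

Fix $\eta\in(0,1]$ and $T=\lfloor d\sqrt n\rfloor$. Say that a gap $g$ is *attainable with budget $K$* if, for some normalized problem and with probability at least $1/2$ over $S$, some posterior of divergence at most $K$ has $\mathbb E_{\mathbb Q}G\ge g$. Let $K^*(n,d)$ be the infimum of the budgets with which $c_0$ is attainable.

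**Corollary 4 (Threshold).** *For large $n$ and $d\ge n^2$, with constants depending only on $\eta$,*
$$\log n+\frac n{\log d}\ \lesssim\ K^*(n,d)\ \lesssim\ \log n+\frac{n\log n}{\log d}.$$
*If $d\ge e^n$, the largest gap attainable with budget $K\ge1$ has order $\min\{1,K/\log n\}$.*

*Proof.* Here $\beta\le1/\sqrt n$, so the bound of Theorem 1 with $\delta=1/4$ tends to zero with $B/n$. A gap of $c_0$ therefore requires $K\log d\gtrsim n$. By Proposition 2 it also requires $K\gtrsim\log n$. The upper bound is Theorem 3(a) with $K=C_0\max\{1,n/\log d\}\log n$.

Now let $d\ge e^n$. Proposition 2 bounds the attainable gap from above. Conversely, take the posterior of Theorem 3(a) with budget $C_0\log n$, and mix it with $\mathbb P$, giving it weight $\lambda=\min\{1,K/(C_0\log n)\}$. By convexity the mixture has divergence at most $K$. By Theorem 1 applied to $\mathbb P$, its gap is at least $\lambda c_0-O(\log n/\sqrt n)$ with probability at least $3/4$. □

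### 4.2 Tail bounds for uniform sampling

The results also describe a single run of ordinary RCD.

**Corollary 5 (Tail bound).** *Under Assumption 1, with probability at least $1-\delta$ over $(S,\theta)\sim\mathcal D^n\times\mathbb P$,*
$$|G(S;\theta)|\lesssim\Big(\beta\log n+\frac M{\sqrt n}\Big)\sqrt{\log(nT)\log(e/\delta)}.$$

*Proof.* Take $S$ in the event of Theorem 1 with confidence parameter $\delta/2$. If $\mathbb P(G>x)\ge\delta/4$, then $\mathbb P(\cdot\mid G>x)$ has divergence at most $\log(4/\delta)$ and gap greater than $x$. Thus $x$ is at most a constant times the stated bound. The same applies to $-G$. □

**Remark 2.** The dependence on $d$ cannot be removed here either. For $d\ge e^n$ and $T=\lfloor d\sqrt n\rfloor$, Theorem 3(a) gives $\mathbb P(G\ge c_0)\ge n^{-C_0}$ for every $S$. Among polynomially many independent seeds, one is then likely to overfit.

## 5 Related Work

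**Related work on stability.** Uniform stability was introduced in [2] and applied to stochastic gradient descent in [8]. Its high-probability bounds were improved in [3, 7] and made sharp in [4, 14]. Our telescoping follows the dyadic decomposition of [3]. Generalization of RCD was first studied in [19]. Wu, Hu and Lei [20] proved mean-square stability under uniform sampling by applying co-coercivity in expectation over the coordinate. We use their idea inside Lemma A.2. Their RCD bounds do not cover data-dependent sampling.

**Related work on PAC-Bayes and information bounds.** The closest works are [11, 22]. Lemma A.1 is a conditional form of the bounds in [16, 21], and random held-out subsets were combined with such bounds in [12]. Recording only the steps at which a simulation fails, and counting them with a potential, is familiar from private query release [9]. Description length is used to control adaptivity in [5].

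**Related work on lower bounds.** Penalizing unseen examples along nearly orthogonal directions is due to Feldman [6]. Constructions that lead gradient descent to such directions appear in [1, 10, 17], and the last two store the sample in the iterate. Our extension lemma is a variant of smooth convex interpolation [18].

## 6 Conclusions

RCD tolerates about $\log n+n/\log d$ nats of data dependence in its coordinate sequence. The tolerance is nearly linear in $n$ in polynomial dimension and only logarithmic in exponential dimension.

**Limitations.** The two sides of Corollary 4 differ by up to a factor $\log n$ when $d<e^n$. For $K<C_0T/d$, our bounds do not in general determine the order of small gaps. The upper bounds assume $\eta\le1/\alpha$ and do not cover the larger steps allowed by coordinate-wise smoothness. The samplers in Theorem 3 are designed to overfit, and we make no claim about particular practical rules.

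# Appendix

## A Proofs of the Upper Bounds

### A.1 Lemmas

We write $\mathrm{Ent}$ for Shannon entropy and $S_I$ for the examples with indices in $I$.

**Lemma A.1 (cf. [16, 21]).** *Let $X=(z_1,\dots,z_m)$ and $U$ be random, with $\mathbb E\,D_{\rm KL}(P_{X|U}\|\mathcal D^m)\le B$. Let $\phi_U:\mathcal Z\to\mathbb R$ have mean zero under $\mathcal D$ and take values in an interval of length $r(U)$. Then*
$$\Big|\mathbb E\frac1m\sum_{i=1}^m\phi_U(z_i)\Big|\le\sqrt{\frac{B\,\mathbb E\,r(U)^2}{2m}}.$$

*Proof.* Given $U$, Hoeffding's lemma and (2.1) bound the absolute conditional mean by $r(U)\sqrt{D_{\rm KL}(P_{X|U}\|\mathcal D^m)/(2m)}$. Now apply the Cauchy–Schwarz inequality. □

The next lemma is the main step. It does not require $S$ to be i.i.d.

**Lemma A.2 (Tracking with few corrections).** *Let Assumption 1 hold and $0<K\le n$. Let $S$ have any law, and suppose that the conditional law $\mathbb Q_S$ of $\theta$ satisfies $D_{\rm KL}(\mathbb Q_S\|\mathbb P)\le K$. Let $I$ be a uniform $m$-subset of $[n]$, independent of $(S,\theta)$, with $1\le m\le n/2$. Then there are a finite-valued function $\omega$ of $(S,\theta,I)$ and a function $\mathbf v$ of $(\theta,I,S_{I^c},\omega)$ such that*
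$$\big(\mathbb E\|A(S;\theta)-\mathbf v\|^2\big)^{1/2}\le\frac{10\beta\sqrt m}{L},\qquad \mathrm{Ent}(\omega)\le1+136K\log(nT).$$
*If $\mathbb Q_S=\mathbb P$ for all $S$, the first bound holds with a constant $\omega$.*

*Proof.* Let $F$ be the average loss on $S_{I^c}$, and put
$$\sigma=\frac{2L\sqrt m}{n},\qquad h=\frac{\tau\sigma}{\sqrt K},\qquad \xi_t=\nabla R_S(\mathbf w_t)-\nabla F(\mathbf w_t).$$
The pair $(S,\mathbf w_t)$ is independent of $I$. The variance formula for sampling without replacement therefore gives
$$\mathbb E\|\xi_t\|^2\le\frac{L^2m}{(n-m)(n-1)}\le\sigma^2.\tag{A.1}$$

*The corrected run.* Start at $\mathbf v_1=\mathbf w_1$. At step $t$, let $\tilde{\mathbf v}=\mathbf v_t-\eta\nabla_{i_t}F(\mathbf v_t)\mathbf e_{i_t}$, and let $x$ be coordinate $i_t$ of $\mathbf w_{t+1}-\tilde{\mathbf v}$.

- If $|x|\le h$, set $\mathbf v_{t+1}=\tilde{\mathbf v}$.
- Otherwise let $j$ be an integer nearest to $x/h$, set $\mathbf v_{t+1}=\tilde{\mathbf v}+jh\,\mathbf e_{i_t}$, and record $(t,j)$.

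Let $\omega$ be the list of records and $\mathbf v=\mathbf v_{T+1}$. Then $\mathbf v$ is determined by $(\theta,I,S_{I^c},\omega)$. By induction, $\Delta_t=\mathbf w_t-\mathbf v_t$ satisfies $\|\Delta_t\|_\infty\le h$.

*One step.* Let $N_t$ count the records made before step $t$, and put
$$\Psi_t=\|\Delta_t\|^2+\tfrac34h^2N_t.$$
Write $\mathbf g=\nabla F(\mathbf w_t)-\nabla F(\mathbf v_t)$ and $\mathbf u=\eta(\mathbf g+\xi_t)$. A correction leaves a difference of at most $h/2$ in its coordinate. Hence $\Psi_{t+1}-\Psi_t\le Y_{i_t}$, where
$$Y_i=\min\{(\Delta_{t,i}-u_i)^2,h^2\}-\Delta_{t,i}^2 .$$
Since $|\Delta_{t,i}|\le h$ and $x\mapsto\min\{x^2,h^2\}$ is $2h$-Lipschitz,
$$|Y_i|\le h^2,\qquad|Y_i|\le2h|u_i|,\qquad Y_i\le-2\Delta_{t,i}u_i+u_i^2 .$$

Condition on $(S,I,i_1,\dots,i_{t-1})$, which determines all the $Y_i$. Let $q_t$ be the conditional law of $i_t$, and let $\kappa_t$ be its divergence from the uniform law on $[d]$. Apply (2.1) with $\lambda=1/(8h^2)$, using $e^x\le1+x+x^2$ for $|x|\le1$ and $\log(1+x)\le x$. This gives
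$$\mathbb E_{i\sim q_t}Y_i\le8h^2\kappa_t+\frac1d\sum_i(Y_i+\lambda Y_i^2)\le8h^2\kappa_t+\frac1d\Big(-2\langle\Delta_t,\mathbf u\rangle+\frac32\|\mathbf u\|^2\Big).$$
Co-coercivity of $\nabla F$ gives $\langle\Delta_t,\mathbf g\rangle\ge\|\mathbf g\|^2/\alpha\ge\eta\|\mathbf g\|^2$. Also $\frac32\|\mathbf u\|^2\le2\eta^2\|\mathbf g\|^2+6\eta^2\|\xi_t\|^2$. The terms in $\mathbf g$ cancel, so
$$\mathbb E_{i\sim q_t}Y_i\le8h^2\kappa_t+\frac{2\eta}d\|\Delta_t\|\|\xi_t\|+\frac{6\eta^2}d\|\xi_t\|^2.\tag{A.2}$$

*Summation.* The chain rule and the independence of $I$ give $\sum_t\mathbb E\kappa_t\le K$. Let $\rho^2=\max_{t\le T+1}\mathbb E\Psi_t$. Summing (A.2), and using (A.1), Cauchy–Schwarz and $\eta\le\tau$, we obtain
$$\rho^2\le8h^2K+2\tau\sigma\rho+6\eta\tau\sigma^2\le14\tau^2\sigma^2+2\tau\sigma\rho .$$
Thus $\rho\le5\tau\sigma=10\beta\sqrt m/L$, which is the first claim. It also follows that $N=N_{T+1}$ satisfies $\mathbb EN\le4\rho^2/(3h^2)\le34K$.

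*Entropy.* In each record, $|x|\le h+2\eta L$, so $1\le|j|\le\frac32+n\sqrt K\le n^2$. A record therefore has at most $2n^2T\le(nT)^3$ possible values. Comparison with a geometric law gives $\mathrm{Ent}(N)\le1+\mathbb EN$. Hence
$$\mathrm{Ent}(\omega)\le1+(1+3\log(nT))\,\mathbb EN\le1+136K\log(nT).$$

Finally, if $\mathbb Q_S=\mathbb P$, make no corrections. The conditional mean increment of $\|\Delta_t\|^2$ is then $(-2\langle\Delta_t,\mathbf u\rangle+\|\mathbf u\|^2)/d$. This is at most the right side of (A.2) with $\kappa_t=0$, and the same summation applies. □

### A.2 Proof of Theorem 1

Let $\bar\ell$ be $\ell$ clipped to $[0,M]$, and put
$$\psi(\mathbf w,z)=\mathbb E_{z'\sim\mathcal D}\bar\ell(\mathbf w;z')-\bar\ell(\mathbf w;z).$$
The function $\psi$ is $2L$-Lipschitz in $\mathbf w$, and $G(S;\theta)=\frac1n\sum_i\psi(A(S;\theta),z_i)$. Write $\Phi(B)=(\beta\log(e+n/B)+M/\sqrt n)\sqrt B$.

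**Step 1: a bound in expectation.** Fix $K>0$ and let $B=K\log(nT)+\log(e/\delta)$. Suppose that the law of $S$ has divergence at most $\log(e/\delta)$ from $\mathcal D^n$, and that $D_{\rm KL}(\mathbb Q_S\|\mathbb P)\le K$ for all $S$. The law of $(S,\theta)$ then has divergence at most $B$ from $\mathcal D^n\times\mathbb P$. We claim that, for a universal constant $C$,
$$|\mathbb EG|\le C\,\Phi(B).\tag{A.3}$$

Since $|G|\le M$, we may assume $B\le n/4$. In particular $K\le n$. Let $m_j=2^j\lceil B\rceil$, and let $J\ge0$ be the largest index with $m_J\le n/2$. Then $m_J>n/4$ and $J\lesssim\log(e+n/B)$.

Draw an independent uniform permutation $\pi$ of $[n]$, and put $I_j=\{\pi(1),\dots,\pi(m_j)\}$. Let $(\omega_j,\mathbf v^j)$ be given by Lemma A.2 for $I_j$, and define
$$a_j=\mathbb E\frac1{m_j}\sum_{i\in I_j}\psi(\mathbf v^j,z_i).$$
Because $I_0$ is independent of $(S,\theta)$, we have $\mathbb EG=\mathbb E\frac1{m_0}\sum_{i\in I_0}\psi(A(S;\theta),z_i)$. Therefore
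$$|\mathbb EG-a_0|\le2L\,\mathbb E\|A(S;\theta)-\mathbf v^0\|\lesssim\beta\sqrt B.\tag{A.4}$$

Let $j<J$. The triple $(S,\theta,I_{j+1})$ determines $\mathbf v^{j+1}$, and given this triple $I_j$ is a uniform half of $I_{j+1}$. Hence
$$a_j-a_{j+1}=\mathbb E\frac1{m_j}\sum_{i\in I_j}\big[\psi(\mathbf v^j,z_i)-\psi(\mathbf v^{j+1},z_i)\big].$$
Both $\mathbf v^j$ and $\mathbf v^{j+1}$ are functions of $U=(\theta,\pi,S_{I_j^c},\omega_j,\omega_{j+1})$.

By the chain rule, the conditional law of $S_{I_j}$ given $(\theta,\pi,S_{I_j^c})$ has expected divergence at most $B$ from $\mathcal D^{m_j}$. Conditioning also on the two lists adds a conditional mutual information, which is at most $\mathrm{Ent}(\omega_j)+\mathrm{Ent}(\omega_{j+1})\lesssim B$.

As a function of $z_i$, the bracket has mean zero under $\mathcal D$ and lies in an interval of length $r=2L\|\mathbf v^j-\mathbf v^{j+1}\|$. Lemma A.2 gives $\mathbb Er^2\lesssim\beta^2m_j$. Lemma A.1 now yields
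$$|a_j-a_{j+1}|\lesssim\beta\sqrt B.\tag{A.5}$$
The same argument, applied to $\psi(\mathbf v^J,\cdot)$ with $r=M$, gives $|a_J|\lesssim M\sqrt{B/n}$. Together with (A.4) and (A.5), this proves (A.3).

**Step 2: high probability for a fixed budget.** Fix a countable dense subset of the compact set $\{\mathbb Q:D_{\rm KL}(\mathbb Q\|\mathbb P)\le K\}$. Let $E$ be the set of samples for which some member has $\mathbb E_{\mathbb Q}G>C\Phi(B)$, and let $\mathbb Q_S$ be the first such member.

If $\mathcal D^n(E)>\delta/2$, then $\mathcal D^n(\cdot\mid E)$ has divergence at most $\log(e/\delta)$ from $\mathcal D^n$. Drawing $S$ from this law contradicts (A.3). The same reasoning applies to $-G$. By continuity in $\mathbb Q$, with probability at least $1-\delta$ we have $|\mathbb E_{\mathbb Q}G|\le C\Phi(B)$ for all $\mathbb Q$ of divergence at most $K$.

**Step 3: all budgets.** Apply Step 2 with $K_j=2^j/\log(nT)$ and $\delta_j=2^{-j-1}\delta$ for $j\ge0$, and take a union bound. Given $\mathbb Q$, choose the least $j$ with $K_j\ge D_{\rm KL}(\mathbb Q\|\mathbb P)$. With $B$ as in the theorem, $B_j=2^j+\log(e/\delta_j)$ lies in $[B,5B]$. Hence $\Phi(B_j)\le\sqrt5\,\Phi(B)$. □

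### A.3 Proof of Proposition 2

Let $(S,\theta)\sim\mathcal D^n\times\mathbb P$ and $\mathbf w=A(S;\theta)$. Let $I=\{i,j\}$ be an independent uniform pair, and take $\mathbf v$ from the last sentence of Lemma A.2. It does not depend on $z_i$ or $z_j$, so $\mathbb E[\psi(\mathbf v,z_i)\psi(\mathbf v,z_j)]=0$. Therefore
$$\mathbb EG^2\le\frac{M^2}n+\big|\mathbb E[\psi(\mathbf w,z_i)\psi(\mathbf w,z_j)]\big|\le\frac{M^2}n+4ML\,\mathbb E\|\mathbf w-\mathbf v\|\lesssim\frac{M^2}{\sqrt n}.$$
By Markov's inequality, $\mathbb E_{\mathbb P}|G|\lesssim Mn^{-1/8}$ with probability at least $1-n^{-1/8}$ over $S$. For $\lambda=(\log n)/(8M)$, convexity gives $e^{\lambda|G|}\le1+n^{1/8}|G|/M$. Thus $\mathbb E_{\mathbb P}e^{\lambda|G|}\lesssim1$, and (2.1) gives the result. □

## B Proof of the Lower Bound

### B.1 Lemmas

We prescribe values and gradients along the intended trajectories, and then extend them to all of $\mathbb R^d$. A set of triples $(\mathbf x,\mathbf g,f)$ is *admissible* if every ordered pair of its elements satisfies
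$$f'-f-\langle\mathbf g,\mathbf x'-\mathbf x\rangle-\tfrac12\|\mathbf g-\mathbf g'\|^2\ge0.\tag{B.1}$$
It has *size* $a$ if $\|\mathbf x\|\le a$, $\|\mathbf g\|\le a$ and $|f|\le a^2$ for all its elements. The triples $(\mathbf x,\nabla\varphi(\mathbf x),\varphi(\mathbf x))$ of a convex $1$-smooth function $\varphi$ are admissible [18].

**Lemma B.1 (Extension, cf. [18]).** *Let $\mathcal J_z$, $z\in\mathcal Z$, be admissible sets of size $a$, and let $\mathcal G$ consist of $\mathbf 0$ and all their gradients. There are convex $1$-smooth functions $F_z$ such that $F_z(\mathbf x)=f$ and $\nabla F_z(\mathbf x)=\mathbf g$ for all $(\mathbf x,\mathbf g,f)\in\mathcal J_z$. Moreover, $\nabla F_z$ lies in the closed convex hull of $\mathcal G$, $F_z\ge-4a^2$, and $|F_z-F_{z'}|\le8a^2$ everywhere.*

*Proof.* Put $s(\mathbf y)=\sup_{\mathbf g\in\mathcal G}\langle\mathbf g,\mathbf y\rangle\ge0$, and define
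$$p_z(\mathbf y)=\max\Big\{s(\mathbf y)-4a^2,\ \sup_{(\mathbf x,\mathbf g,f)\in\mathcal J_z}\big[f+\langle\mathbf g,\mathbf y-\mathbf x\rangle+\tfrac12\|\mathbf g\|^2\big]\Big\}.$$
Let $F_z(\mathbf w)=\min_{\mathbf y}\{p_z(\mathbf y)+\frac12\|\mathbf w-\mathbf y\|^2\}$. This Moreau envelope is convex and $1$-smooth. Its gradients are subgradients of $p_z$, so they lie in the closed convex hull of $\mathcal G$. The two inequalities follow from $|p_z-s|\le4a^2$.

Fix a triple in $\mathcal J_z$ and let $\mathbf y=\mathbf x-\mathbf g$. Its own affine function takes the value $f-\frac12\|\mathbf g\|^2\ge-\frac32a^2$ at $\mathbf y$. By (B.1), no other triple gives a larger value. Also $s(\mathbf y)-4a^2\le-2a^2$. Hence $\mathbf g\in\partial p_z(\mathbf y)$, and $\mathbf y$ is the minimizer for $\mathbf w=\mathbf x$. This gives $F_z(\mathbf x)=f$ and $\nabla F_z(\mathbf x)=\mathbf g$. □

The next lemma lets an extra variable $\mathbf y$, the *clock*, select one of several admissible sets.

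**Lemma B.2 (Switching).** *Let $\mathcal J_j$ be admissible sets of sizes $a_j$, let $0<\lambda\le1/2$, and fix a center $\mathbf y^*$. Suppose that the sets $C_j$ satisfy*
$$\lambda\|\mathbf y-\mathbf y'\|^2\ge24\max\{a_j,a_{j'}\}^2\qquad(\mathbf y\in C_j,\ \mathbf y'\in C_{j'},\ j\ne j').\tag{B.2}$$
*Then the set of all triples*
$$\Big((\mathbf y,\mathbf x),\ (\lambda(\mathbf y-\mathbf y^*),\mathbf g),\ \tfrac\lambda2\|\mathbf y-\mathbf y^*\|^2+f\Big),$$
*with $\mathbf y\in C_j$ and $(\mathbf x,\mathbf g,f)\in\mathcal J_j$ for some $j$, is admissible.*

*Proof.* The clock contributes $\frac12(\lambda-\lambda^2)\|\mathbf y-\mathbf y'\|^2\ge\frac\lambda4\|\mathbf y-\mathbf y'\|^2$ to (B.1). The remaining part is nonnegative if $j=j'$, and is at least $-6\max\{a_j,a_{j'}\}^2$ otherwise. □

### B.2 Proof of Theorem 3

Throughout, constants depend only on $\eta$, and $n$ is large. Fix an integer $1\le k\le n$, to be chosen in Step 5, and let
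$$m=\min\{2n,\lfloor(k/5)\log_2d\rfloor\}.$$

**Step 1: the data.** Let $\mathcal Z=\{0,\dots,m\}$. Each $j\in[m]$ has probability $p$, and $0$ has the remaining mass. We take $p=1/(4n)$ for part (a) and $p=1/(2m)$ for part (b). For the histogram $\mathbf H=\frac1n\sum_i\mathbf e_{z_i}$, put
$$Y(\mathbf H)=\{j\in[m]:H_j<p\},\qquad W=\sum_{j\in Y(\mathbf H)}(p-H_j).$$

For $j\in[m]$, the binomial variable $nH_j$ has variance $\sigma^2=np(1-p)\ge1/8$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le11\sigma^4$. Hölder's inequality gives $\mathbb E|nH_j-np|\ge\sigma/\sqrt{11}$, so $\mathbb EW\gtrsim m\sigma/n$. Also $\mathbb EW^2\le(m\sigma/n)^2$. By the Paley–Zygmund inequality, with probability bounded below by a positive constant,
$$W\gtrsim m/n\ \text{ in part (a)},\qquad W\gtrsim\sqrt{m/n}\ \text{ in part (b)}.\tag{B.3}$$
In part (a), $Y(\mathbf H)$ is the set of unseen elements of $[m]$. If $m=2n$, then $W\ge1/4$ for every $S$.

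**Step 2: the signal.** Let $d'=\lfloor d/4\rfloor$. There are $k$-sets $U_Y\subseteq[d']$, indexed by all $Y\subseteq[m]$, with pairwise intersections of size at most $k/2$. To see this, take $k$ disjoint blocks of size $b=\lfloor d'/k\rfloor$ and consider the $b^k$ sets with one element in each block. Each of them shares more than $k/2$ elements with at most $2^kb^{k/2}$ of these sets. Greedy selection therefore gives at least $(\sqrt b/2)^k\ge d^{k/5}\ge2^m$ sets, where we used $k\le n\le\sqrt d$.

Let $q\in(1,2)$ solve $q^2=1-\eta/5+2\eta q/5$, and put $b_t=\eta q^t/(16n)$ for $t\ge-1$. Let $N\asymp\log n$ be the least index with $b_N\ge1$, and let $N_1=N-\lceil\frac32\log_qN\rceil\ge1$. Then $b_N\le2$ and $b_{N_1}\le2N^{-3/2}$.

The signal variable is $\mathbf x=(\mathbf x^0,\mathbf x^1)\in\mathbb R^{d'}\times\mathbb R^{d'}$, with superscripts read modulo $2$. The *coordinates of $Y$* are the $2k$ coordinates indexed by $U_Y$ in the two halves. Define the point $\mathbf X_t(Y)$ by
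$$\mathbf x^t=\frac{b_t}{\sqrt k}\mathbf 1_{U_Y},\qquad\mathbf x^{t+1}=\frac{b_{t-1}}{\sqrt k}\mathbf 1_{U_Y}.$$
The function $\varphi_t(\mathbf x)=\|\mathbf x^{t+1}-2\mathbf x^t\|^2/10$ is convex and $1$-smooth, and
$$b_{t-1}-\tfrac\eta5(b_{t-1}-2b_t)=b_{t+1}.$$
So one coordinate step for $\varphi_t$ on each of the $k$ coordinates $U_Y$ of $\mathbf x^{t+1}$, in any order, takes $\mathbf X_t(Y)$ to $\mathbf X_{t+1}(Y)$. We call this *amplification $t$*.

Let $\mathcal A_t$ consist of the triples of $\varphi_t$ at points of norm at most $2b_{t+1}$ that are supported on the coordinates of some $Y$. This set is admissible, has size $2b_{t+1}$, and covers all points visited during amplification $t$. Each of its gradients is supported on the coordinates of the same $Y$ as the point.

**Step 3: the loss.** Besides $\mathbf x$, we use a vector $\mathbf v\in\mathbb R^{m+1}$, scalars $r$ and $s$, and a vector $\mathbf y=(y_j)_{N_1<j<N}$. Together they occupy at most $d$ coordinates. Any remaining coordinates are zero in all points and gradients. For each $z$ we define five admissible sets, called phases. The center in Lemma B.2 is zero unless specified.

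*Phase 0 (read).* Take the triples of $\frac14\|\mathbf v-\mathbf e_z\|^2$ at all $\mathbf v\ge0$ with $\|\mathbf v\|_1\le1$.

*Phase 1 (write).* For each possible histogram $\mathbf H$, let $Y=Y(\mathbf H)$. Take the triples of $\frac12\|\mathbf x-\mathbf X_0(Y)/\eta\|^2$ at the points obtained from $\mathbf X_0(Y)$ by zeroing any subset of coordinates. They have size $2b_0/\eta=1/(8n)$. Combine these sets by Lemma B.2 with clock $\mathbf v$, center $\mathbf e_z$, $\lambda=1/2$ and
$$C_{\mathbf H}=\{\mathbf v:(1-\tfrac1{4n})\mathbf H\le\mathbf v\le\mathbf H\text{ coordinatewise}\}.$$
Distinct sets $C_{\mathbf H}$ are at distance at least $(\sqrt2-\frac12)/n$. Since $\frac12(\sqrt2-\frac12)^2>24/64$, condition (B.2) holds.

*Phase 2 (amplify with one clock coordinate).* Combine $\mathcal A_t$, $0\le t<N_1$, with clock $s$, $\lambda=1/(2N)$ and $C_t=\{s_t\}$, where $s_t=(120/\eta)(1-\eta\lambda)^t$. Since $s_t\ge60/\eta$, these values are at least $30/N$ apart. The sizes are at most $4N^{-3/2}$, so (B.2) follows from $450\ge24\cdot16$.

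*Phase 3 (amplify with several clock coordinates).* Combine $\mathcal A_t$, $N_1\le t<N$, with clock $\mathbf y$, $\lambda=1/2$ and $C_t=\{\mathbf y^{(t)}\}$, where
$$y^{(t)}_j=\frac{28\,b_{j+1}}\eta\Big(1-\frac\eta2\Big)^{\mathbb I[j\le t]}.$$
For $t'<t$, the clock values differ by $14b_{t+1}$ in coordinate $t$. So (B.2) follows from $98\ge24\cdot4$. The norms $\|\mathbf y^{(t)}\|$ are bounded by a constant because the $b_j$ grow geometrically.

*Phase 4 (test).* Let $\rho=\|\mathbf X_N(Y)\|\in[1,4]$, which does not depend on $Y$. Take $(\mathbf 0,\mathbf 0,0)$ and, for each $Y\subseteq[m]$, the triple
$$\big(\mathbf X_N(Y),\tfrac12\mathbf X_N(Y),\tfrac18\rho^2\big)\ \text{ if }z\in Y,\qquad\big(\mathbf X_N(Y),\mathbf 0,0\big)\ \text{ if }z\notin Y.$$
Call the triples with nonzero gradient active. Distinct points satisfy $\langle\mathbf x,\mathbf x'\rangle\le\rho^2/2$. The left side of (B.1) is nonnegative in all three cases:

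- If the unprimed triple is inactive, it equals $0$.
- If both triples are active, it equals $\|\mathbf x-\mathbf x'\|^2/8$.
- If only the unprimed triple is active, it equals $\rho^2/4-\langle\mathbf x,\mathbf x'\rangle/2$.

*Assembly.* Regard each phase as a set of triples in $(\mathbf v,\mathbf x,s,\mathbf y)$. The variables it does not use have zero gradient and range over a ball of constant radius containing all the values above. This preserves (B.1), and all five phases have constant size.

Combine the phases by Lemma B.2 with clock $r$ and $\lambda=1/2$. Put $r_j=r_0(1-\eta/2)^j$, and use $C_j=\{r_j\}$ for $j\le3$ and $C_4=[0,r_4]$. Condition (B.2) holds for a large enough constant $r_0$. We obtain admissible sets $\mathcal J_z$ of a constant size $a\ge1$, whose underlying points do not depend on $z$.

Let $F_z$ be given by Lemma B.1. We run RCD on these functions from
$$\mathbf v=\mathbf 0,\quad\mathbf x=\mathbf 0,\quad s=s_0,\quad\mathbf y=\mathbf y^{(N_1)},\quad r=r_0.$$
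Since $\eta\le1$, no coordinate step increases the empirical risk, which starts at a value at most $a^2$. Hence $-4a^2\le F_z\le9a^2$ at the output, for every $S$, $\theta$ and $z$.

With $\gamma=1/(4a)$, the loss
$$\ell(\mathbf w;z)=\gamma^2\big(F_z(\mathbf w/\gamma)+4a^2\big),$$
started at $\gamma$ times the point above, is therefore a normalized problem. Rescaling multiplies iterates by $\gamma$, and gaps and excess risks by $\gamma^2$. So it suffices to analyze $F_z$.

**Step 4: the coordinate sequences.** Fix $S$, with histogram $\mathbf H$ and $Y=Y(\mathbf H)$. The event $\Omega_S$ constrains a reading period of $T_0$ steps, followed by $2N+3$ rounds of $d$ steps each. For a large constant $C_1$, take
$$T_0=\lceil C_1d\log n\rceil\ \text{ in part (a)},\qquad T_0=T-(2N+3)d\ \text{ in part (b)}.$$
If $C_0$ is large, then in both cases $T_0\ge C_1d\log n$ and the rounds end by step $T$.

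In the reading period, we require that $r$ is never drawn and that each coordinate of $\mathbf v$ is drawn at least $(2/\eta)\log(4n)$ times. The empirical gradient in $\mathbf v$ is $(\mathbf v-\mathbf H)/2$, so the period ends with $\mathbf v\in C_{\mathbf H}$. No other variable moves.

Each round has a set of *watched* coordinates and a subset of *targets*. We require that each target is drawn exactly once and that no other watched coordinate is drawn. The targets of the successive rounds are as follows.

1. The coordinate $r$, which starts phase 1.
2. The $2k$ coordinates of $Y$, which takes $\mathbf x$ from $\mathbf 0$ to $\mathbf X_0(Y)$.
3. The coordinate $r$, which starts phase 2.
4. The coordinates of amplification $t$, in one round for each $t=0,\dots,N_1-1$. Between consecutive amplifications there is a round with target $s$.
5. The coordinate $r$, which starts phase 3.
6. The coordinates of amplification $t$, in one round for each $t=N_1,\dots,N-1$. Between amplifications $t-1$ and $t$ there is a round with target $y_t$.
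7. The coordinate $r$, which starts phase 4.

In every round we watch $r$, $s$ and the coordinates of $Y$. From item 5 onward we also watch $\mathbf y$.

By induction over the steps, the iterate remains a point of $\mathcal J_z$ and follows this description. Indeed, an update of a coordinate of $r$, $s$ or $\mathbf y$ in the rounds above multiplies it by $1-\eta\lambda$, which moves that clock to its next listed value. All unwatched coordinates have zero partial derivative, except those of $\mathbf v$ in phases 0 and 1. Updates of these keep $\mathbf v$ in $C_{\mathbf H}$.

The rounds therefore end in phase 4 with $\mathbf x=\mathbf X_N(Y)$. There $F_z=r^2/4+\mathbb I[z\in Y]\rho^2/8$, so the gap is
$$\rho^2W/8\ge W/8.\tag{B.4}$$

In part (b), this is the end of the run. In part (a), no training example belongs to $Y$. So the only coordinate that can still move is $r$, and it stays in $[0,r_4]$. Thus (B.4) holds at step $T$ for all later draws. The phase-4 points with $r=0$ and $\mathbf x=\mathbf 0$ have risk zero, so the excess risk is also at least $W/8$.

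**Step 5: the probability of $\Omega_S$.** The reading period avoids $r$ with probability at least $e^{-2T_0/d}$. Conditionally on this, its other requirement holds with probability at least $1/2$ when $C_1$ is large. This follows from Chernoff's bound and a union bound over at most $2n+1$ coordinates.

A round with $w\le d/2$ watched coordinates and $u\le w$ targets succeeds with probability
$$\frac{d(d-1)\cdots(d-u+1)}{d^u}\Big(1-\frac wd\Big)^{d-u}\ge2^{-u}e^{-2w}\ge e^{-3w}.$$
The sum of $w$ over all rounds is $O(Nk+(N-N_1)^2)=O(k\log n)$, because $N-N_1=O(\log\log n)$. The reading period and the rounds use disjoint draws. Hence, for a constant $C_2$ independent of $k$,
$$\mathbb P(\Omega_S)\ge\exp(-2T_0/d-C_2k\log n).$$

Choose $k=\min\{n,\lfloor K/(2C_2\log n)\rfloor\}$. For large $C_0$ we have $k\ge1$, and $2T_0/d\le K/2$ in both parts. Thus $\mathbb P(\Omega_S)\ge e^{-K}$.

This choice gives $m\gtrsim n\varepsilon$, and $m=2n$ if $K\log d\ge C_0n\log n$. Parts (a) and (b) now follow from Step 1 and (B.4).

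Finally, each prescribed gradient has a $\mathbf v$-part of $\ell_1$-norm at most $1$. It has at most $2k+N+2=O(K)$ other nonzero entries, and Euclidean norm at most $a$. Its $\ell_1$-norm is therefore $O(\sqrt K)$. By Lemma B.1, the same holds for $\nabla\ell$ everywhere. □
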